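# Tight Bounds on the Total Information Gain under an Unknown Instance Distribution for Classes of Polylogarithmic Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential prediction of binary labels whose conditional mean belongs to a known class of $[0,1]$-valued functions. The instances are drawn independently from a distribution that the learner does not know. Suppose the uniform $L_2$ entropy of the class at scale $e^{-L}$ is at most $h(L)$, where $h(L)/L$ is nondecreasing and $h(2L)=O(h(L))$. With a known distribution, the total information gain from $m$ labels, or cumulative excess log loss, is at most about $h(\ln m)$. We show that with an unknown distribution the worst case over such classes is, for all large $m$, within constant factors of

$$\ln m\int_1^{\ln m}\frac{h(L)}{L^2}\,dL .$$

For parametric entropy, $h(L)=dL$, this is $d\ln m\,\ln\ln m$. Thus the classical order $d\ln m$ is unattainable in general, and the order $d\ln^2m$ obtained from empirical covers is not optimal. For $h(L)=dL^\alpha$ with $\alpha>1$, ignorance of the distribution costs only a constant factor in the worst case. The upper bound extends to Lipschitz exp-concave losses and arbitrary labels, with regret measured against any fixed function in the class.

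## 1 Introduction

Consider a learner that must forecast the labels of instances $x_1,x_2,\dots$ drawn independently from a distribution $D$. The label $y_t\in\{0,1\}$ has mean $f(x_t)$, where the target $f$ lies in a known class $\mathcal F$ of $[0,1]$-valued functions. On seeing $x_t$ the learner announces a probability $q_t$, and it is then told $y_t$. We measure its performance by

$$\mathbf E\sum_{t=1}^m \mathrm{kl}\big(f(x_t),q_t\big), \tag{1}$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions. Let $\mathcal R_m(\mathcal F)$ be the minimax value of (1) over all $f\in\mathcal F$ and all $D$. If $(f,D)$ is drawn from a prior and the learner is the Bayes algorithm, then (1) is the total Shannon information gained from the labels.

Haussler, Kearns and Schapire [7] showed how much follows from the additivity of this information. For $\{0,1\}$-valued targets drawn independently of the instances, the gains of the individual trials add up to the entropy of one partition of $\mathcal F$. A counting bound then controls the whole course of learning, and gives $O(d\ln m)$ for VC dimension $d$. They proposed extending the theory to noisy labels, real-valued functions and other losses. When $D$ is known, this was achieved by Haussler and Opper [9] and Yang and Barron [17], with metric entropy in the place of counting.

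Additivity is lost when $D$ is unknown and may depend on $f$. Later instances then carry information about earlier labels, and the learner must pay for a label before that information arrives. The usual remedy is to build a cover of $\mathcal F$ from the instances seen so far [3,4,12]. A new cover must be paid for each time the sample doubles, so the entropy is paid about $\ln m$ times. The bounds obtained in this way for parametric classes are of order $d\ln^2m$ at best.

Wu, Heidari, Grama and Szpankowski [15] studied this extra logarithm, and Wu and Szpankowski [16] recently removed it for binary classes of finite VC dimension. This leaves open the question closest to the approach of [7]: *how well does entropy alone control the total information gain?* The distinction is a real one. For monotone $\phi:\mathbb R\to[0,1]$, the networks $\frac12\phi(v\cdot x)+\frac12\phi(v'\cdot x)$ have parametric entropy [5], but for a suitable sigmoid their thresholded versions have infinite VC dimension [13].

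In this paper we answer the question up to constant factors for every regular polylogarithmic entropy bound. The answer is an entropy integral, and in the parametric case it lies strictly between the two previously known orders.

## 2 Summary of results

We say that $\mathcal F$ has *entropy bound* $h$ if the following holds. For every $L\ge1$ and every finitely supported distribution $Q$ on the instance space, $\mathcal F$ can be split into at most $e^{h(L)}$ sets of $L_2(Q)$-diameter at most $e^{-L}$. We call $h$ *$\kappa$-regular* if $h(1)\ge6$, the ratio $h(L)/L$ is nondecreasing, and $h(2L)\le\kappa h(L)$. Put

$$J_m=\int_1^{\ln m}\frac{h(L)}{L^2}\,dL .$$

Throughout, $C$, $c$ and $m_0$ are positive constants depending only on $\kappa$.

**Theorem 1** *Let $h$ be $\kappa$-regular, and let $m\ge\max(m_0,e^{h(1)})$.*

*(a) Every class with entropy bound $h$ satisfies $\mathcal R_m(\mathcal F)\le CJ_m\ln m$.*

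*(b) There are a class with entropy bound $h$ and a prior on $(f,D)$, neither depending on $m$, such that every algorithm has*

$$\mathbf E\sum_{t=1}^m(q_t-f(x_t))^2\ge cJ_m\ln m .$$

*In particular, $\mathcal R_m(\mathcal F)\ge cJ_m\ln m$ for this class.*

**Theorem 2** *Let $h$ and $m$ be as in Theorem 1, and let $\mathcal F$ have entropy bound $h$. Suppose that for every label $y$, the function $\mathrm{loss}(\cdot,y)$ is $B$-Lipschitz on $[0,1]$ and $e^{-\beta\,\mathrm{loss}(\cdot,y)}$ is concave. Then there is a randomized algorithm such that, for all $f\in\mathcal F$ and all $D$,*

$$\mathbf E\sup_{y_1,\dots,y_m}\sum_{t=1}^m\big[\mathrm{loss}(q_t,y_t)-\mathrm{loss}(f(x_t),y_t)\big]\le C(B+1/\beta)J_m\ln m .$$

Theorem 2 covers the quadratic loss with labels in $[0,1]$, for which it is tight by Theorem 1(b). The table compares the worst-case orders for large $m$.

| $h(L)$ | $D$ known | $D$ unknown, a new cover at each doubling | $D$ unknown, Theorem 1 |
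|---|---|---|---|
| $dL$ | $d\ln m$ | $d\ln^2m$ | $d\ln m\,\ln\ln m$ |
| $dL^\alpha$, $\alpha>1$ fixed | $d\ln^\alpha m$ | $d\ln^{\alpha+1}m$ | $d\ln^\alpha m$ |

The integral has an informal interpretation. A feature of the target with amplitude about $e^{-L}$ is present in the sample for about $L$ units of $\ln t$ before the labels resolve it. At most $h(L)$ nats of such features can be pending at once. They can therefore supply $h(L)/L$ nats per unit of $\ln t$. When $D$ is unknown, all dyadic values of $L$ can supply information simultaneously.

In Section 4 we reduce both upper bounds to a coding problem. Sections 5 and 6 contain the main idea: a suitably averaged logarithmic packing number grows by only $O(J_m)$ when the sample doubles, for *every* subclass of $\mathcal F$. This restores enough additivity to build the code, which we do in Sections 7 and 8. The lower bound is proved in Section 9.

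## 3 Notational conventions

Logarithms are natural, and we make the usual measurability assumptions. The values of $C$ and $c$ may change from line to line. In proving the upper bounds we fix $h$, $m$ and $\mathcal F$, and set

$$H=h(100\ln m),\qquad \Lambda=\lceil H\rceil^3,\qquad a=\ln\Lambda,\qquad \gamma=\Lambda^{-19},\qquad L_s=16\cdot2^sa^2 .$$

Since $h(1)\le\ln m$, we have $600\ln m\le H\le(\ln m)^C$. Hence $\ln\ln m\le a\le C\ln\ln m$. Let $S$ be the least index with $L_S\ge\ln m$. For $m\ge m_0$ we have $S\ge1$ and $L_S\le2\ln m$.

We shall use the estimate

$$a+h(a)+\frac{h(a^2)}a+\frac H{\ln m}+\sum_{s=0}^S\frac{h(L_s)}{L_s}\le CJ_m. \tag{2}$$

For the first three terms, note that $a\le h(a)\le h(a^2)/a$ and $J_m\ge a^{-2}h(a^2)\ln(a^{-2}\ln m)$. For the sum, compare the $s$th term with the integral over $[L_s/4,L_s/2]$. Finally, $H/\ln m\le Ch(L_S)/L_S$.

Taking $Q$ uniform on $n$ instances gives the following fact.

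**Covering property.** If $L\ge1$ and $n/\epsilon\le e^L$, then for any $n$ instances $\mathcal F$ can be split into at most $e^{h(L)}$ sets, within each of which functions differ by at most $\epsilon$ at every one of these instances.

We also need two standard tools.

**Lemma 1** *Let $z_1,\dots,z_n$ be i.i.d., with $n\le m^{20}$, and let each $z$ determine an instance $x$ and an $m^{35}$-Lipschitz map $\chi_z:[0,1]\to[0,1]$. Put $Z(f,g)=\sum_i\chi_{z_i}(|f(x_i)-g(x_i)|)$. With probability at least $1-m^{-2}$, all $f,g\in\mathcal F$ satisfy*

$$Z\le2\,\mathbf EZ+300H\qquad\text{and}\qquad\mathbf EZ\le2Z+300H .$$

**Proof:** We use the inequality of Pollard and Haussler [5]. Suppose a class of $[0,1]$-valued functions has empirical $L_1$ covering numbers at most $N$ at radius $\theta\nu/8$ on all samples of size $2n$. Then, except with probability $4Ne^{-\theta^2\nu n/16}$, the empirical and true means of every member satisfy $|\hat E-E|\le\theta(\nu+\hat E+E)$. Take $\theta=1/3$ and $\nu=600H/n$. The covering property, applied to $f$ and to $g$, gives $N\le e^{2H}$. ∎

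The second tool is ball growing [2].

**Lemma 2** *Let a pseudometric space have at most $e^H$ points, and let $r>0$ and $0<\eta\le1$. After discarding at most a fraction $\eta/(1+\eta)$ of the points, the rest can be split into clusters of diameter at most $4rH/\eta$, at distances greater than $r$ from one another.*

**Proof:** Choose a remaining point, and let $B_j$ be the set of remaining points within distance $jr$ of it. Some $j\le H/\ln(1+\eta)\le2H/\eta$ has $|B_{j+1}|\le(1+\eta)|B_j|$. Make $B_j$ a cluster, discard $B_{j+1}\setminus B_j$, and repeat. ∎

## 4 Bounding the losses by the length of a code

For comparison, suppose first that $D$ is known. A maximal subset of $\mathcal F$ with $L_2(D)$-distances greater than $2/m$ has at most $e^{h(\ln m)}$ members. Replace each member $g$ by $\tilde g=(1-2/m)g+1/m$, and run the Bayes algorithm with the uniform prior on these. Since $\mathrm{kl}(f,\tilde g)\le2m(f-\tilde g)^2$, the total (1) is at most

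$$h(\ln m)+18. \tag{3}$$

For unknown $D$ we use a code in place of the prior. Let $r_1,r_2,\dots$ be independent and uniform on $[0,1)$, and let $b_t=1$ if $r_t<f(x_t)$ and $b_t=0$ otherwise. Given the instances, the $b_t$ have the distribution of the labels.

A *sequential code* specifies, in each trial $t$, a distribution over a finite set of messages. This distribution may depend on a public random seed, on $(x_i,r_i)_{i\le t}$, and on the earlier messages. Each message announces a bit. An encoder that knows $f$ sends a message announcing $b_t$. The *length* of a message is minus the logarithm of its probability.

**Theorem 3** *Under the assumptions of Theorem 1(a), there is a sequential code whose expected total length in $m$ trials is at most $CJ_m\ln m$, for every $f\in\mathcal F$ and every $D$.*

We prove this in Sections 5–8. Here we derive its consequences.

**Proof of Theorem 1(a):** Fix the instances. Draw the seed and the $r_t$ at random, and draw each message from the code's own distribution. Let $\mu$ be the law of the announced bits. The law of the first $t$ bits depends only on $x_1,\dots,x_t$, so the conditional probabilities of $\mu$ define a learner.

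By the chain rule, (1) is the expected relative entropy of the true law of the labels with respect to $\mu$. By data processing, this is at most the expected relative entropy between the two joint laws of the seed, the $r_t$ and the messages. The latter is the expected total length. ∎

**Proof of Theorem 2:** The learner draws the seed and the $r_t$ itself. For each possible history of messages before trial $t$, let $\hat f_t$ be the code's probability of announcing 1, averaged over $r_t$.

Weight each history by its code probability times $\exp(-\beta\sum_{i<t}\mathrm{loss}(\hat f_i,y_i))$, and let $q_t$ be the weighted mean of the $\hat f_t$, as in [10]. By concavity, trial $t$ multiplies the total weight by at most $e^{-\beta\,\mathrm{loss}(q_t,y_t)}$. Hence, for every label sequence, the regret against the encoder's history is at most its length divided by $\beta$.

Along that history, $|\hat f_t-f(x_t)|$ is at most the average over $r_t$ of the probability assigned to the wrong bit. Since $1-p\le-\ln p$, this is at most the average length of the $t$th message. Thus $\mathbf E\sum_t|\hat f_t-f(x_t)|\le CJ_m\ln m$, and the Lipschitz condition finishes the proof. ∎

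## 5 Packing numbers on a random design

A *test* is a pair $(x,w)$ consisting of an instance and a positive *width*. It *separates* $f$ and $g$ if $|f(x)-g(x)|>w$. For $V\subseteq\mathcal F$ and a collection $U$ of tests, let $M(V;U)$ be the largest size of a subset of $V$ in which every pair is separated by some test of $U$.

Set $w_0=\gamma$, and $w_s=e^{-8L_s}$ for $1\le s\le S+1$. A test has *level* $s$ if its width lies in $(w_{s+1},w_s]$.

Let $\lambda=(\lambda_0,\dots,\lambda_S)$ have entries in $(0,m^{19}]$. A *design of intensity $\lambda$* consists of $m^{20}$ independent slots. A slot holds a test $(x,w)$ of level $s$ with probability $m^{-20}\lambda_s\,D(dx)\,dw$, and is otherwise empty. For nonempty $V$ define

$$G_V(\lambda)=\mathbf E\ln M(V;U),$$

where $U$ is such a design. This is a polynomial in $\lambda$. It is nondecreasing in each coordinate, by coupling the designs. Since $w_{S+1}\ge m^{-32}$, the covering property gives $0\le\ln M(V;U)\le H$.

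Call $\lambda$ *admissible* if $\lambda_0\le\dots\le\lambda_S\le e^{9L_S}$. Write $\lambda^{s,\delta}$ for the vector obtained by multiplying $\lambda_s$ by $e^{-\delta}$.

**Lemma 3** *For every nonempty $V\subseteq\mathcal F$ and every admissible $\lambda$ there are numbers $k_0,\dots,k_S\ge0$, with $\sum_sk_s\le CJ_m$, such that*

$$G_V(\lambda)\le G_V(\Lambda\lambda^{s,\delta})+Ch(L_s)+\delta k_s \tag{4}$$

*whenever $0\le\delta\le L_s$ and $\lambda^{s,\delta}$ is admissible.*

Apart from the factor $\Lambda$, thinning level $s$ has two costs. One is the entropy at that level's own scale, rather than the full entropy $H$. The other is proportional to $\delta$, and the constants of proportionality for all levels share one budget. The proof is in the appendix.

## 6 The average packing entropy grows slowly

At a particular intensity, $G_V$ can increase abruptly. We now smooth it by choosing the intensity at random.

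Put $A_s=L_s/a$. Let $N_0=A_0$, and let $N_s=L_s$ for $s\ge1$. Let $u_0,\dots,u_S$ be independent, where $u_s$ has density on $[-L_s,N_s]$ proportional to

$$p_s(u)=\begin{cases}A_se^{u/A_s-1}&u\le A_s,\\ u&u\ge A_s.\end{cases}$$

For $\tau\le2\ln m$ set

$$\lambda_0=e^{\tau-u_0},\qquad\lambda_s=e^{\tau+6L_s-u_s}\quad(s\ge1), \tag{5}$$

and define $\Gamma_V(\tau)=\mathbf E_uG_V(\lambda)$.

For $s\ge1$ we have $\ln\lambda_s-\tau\in[5L_s,7L_s]$ and $\ln\lambda_{s-1}-\tau\le3.5L_s$. Hence $\lambda$ is admissible, and so is every $\lambda^{s,\delta}$ with $\delta\le L_s$.

**Lemma 4** *For every nonempty $V\subseteq\mathcal F$ and every $\tau\le2\ln m$, we have $\Gamma_V'(\tau)\le CJ_m$.*

**Proof:** Drop the subscript $V$, and let $\partial_s$ denote differentiation in $\ln\lambda_s$. Then $\Gamma'(\tau)=\sum_s\mathbf E\,\partial_sG$.

We first replace derivatives by long differences. Let $\delta_s(u)=\max(u,A_s)$, so that $p_s'=p_s/\delta_s$. Given $u$, let $v_0$ solve $v_0+\delta_s(v_0)=u$. Thus $v_0=u/2$ if $u\ge2A_s$, and $v_0=u-A_s$ otherwise. In both cases $p_s(v_0)\le p_s(u)/2$. Consequently, for $u\in[-L_s,N_s]$,

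$$p_s(u)\le2\int_{-L_s}^{u}p_s'(v)\,\mathbf 1[u\le v+\delta_s(v)]\,dv+2p_s(-L_s).$$

Fix the other coordinates, multiply by $\partial_sG\ge0$, and integrate over $u$. The total mass of $p_s$ is at least $N_s^2/2$. Also $p_s(-L_s)\le A_s/\Lambda$, and $G$ varies by at most $H$. Writing $\delta_s=\delta_s(u_s)$, we obtain

$$\mathbf E\,\partial_sG\le2\,\mathbf E\,\frac{G(\lambda)-G(\lambda^{s,\delta_s})}{\delta_s}+\frac1{A_s}. \tag{6}$$

The identity $p_s'=p_s/\delta_s$ also gives $\mathbf E[1/\delta_s]\le2/N_s$.

Next apply Lemma 3 at $\lambda/\Lambda$. It yields

$$G(\lambda)-G(\lambda^{s,\delta_s})\le\big[G(\lambda)-G(\lambda/\Lambda)\big]+Ch(L_s)+\delta_sk_s .$$

The bracket is nonnegative and has mean $\Gamma(\tau)-\Gamma(\tau-a)$. Moreover $\sum_s2/\delta_s\le\sum_s2/A_s\le1/(4a)$. Summing (6) over $s$, we find

$$\Gamma'(\tau)\le\frac{\Gamma(\tau)-\Gamma(\tau-a)}{4a}+C\sum_{s=0}^S\frac{h(L_s)}{N_s}+CJ_m .$$

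By (2), the sum is at most $CJ_m$. Let $\Gamma^*$ be the supremum of $\Gamma'$ over $\tau\le2\ln m$. It is finite because $G$ is a polynomial. We have shown that $\Gamma^*\le\Gamma^*/4+CJ_m$, and the lemma follows. ∎

The code will use (5) conditioned on $u_0\ge0$, an event of probability at least $1-1/e$. Let $\Gamma_V^+(\tau)$ be the corresponding conditional mean of $G_V$. Since $G_V$ is monotone, Lemma 4 gives

$$\Gamma_V^+(\tau+\ln2)-\Gamma_V^+(\tau)\le CJ_m\qquad(\tau+\ln2\le2\ln m). \tag{7}$$

Under this conditioning, every $\lambda_s$ is at least $e^\tau\Lambda^{-16}$. The expected number of tests is at most $e^\tau(\gamma+\sum_{s\ge1}e^{-L_s})\le2\gamma e^\tau$.

## 7 Describing the target approximately

In this section and the next we suppose that two auxiliary i.i.d. sequences $x'$ and $x''$ from $D$ are public. They are independent of each other and of $x$, and their first $t-1$ terms are available in trial $t$. We remove this assumption at the end of Section 8. Define

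$$\rho(f,g)=\mathbf E_{x\sim D}\min\big(1,|f(x)-g(x)|/\gamma\big).$$

**Lemma 5** *With messages of expected total length at most $CJ_m\ln m$, the encoder can specify in each trial $t\le m$ a function $g_t$, depending only on $f$ and $x'_1,\dots,x'_{t-1}$, such that*

$$\mathbf E\,\rho(f,g_t)\le\Lambda^{18}/t. \tag{8}$$

**Proof:** Let $k_0$ be least with $2^{k_0}\ge\Lambda$. Before trial $2^{k_0+1}$ take $g_t=0$; then (8) is trivial. We maintain a version space $V_k$ containing $f$, starting from $V_{k_0}=\mathcal F$. Stage $k\ge k_0$ takes place in trial $2^{k+1}$, and uses the $2^k$ points $x_i'$ with $2^k\le i<2^{k+1}$. Put $\epsilon_k=\Lambda^{17}2^{-k}$.

*The partition.* Let $\hat\rho$ be the empirical version of $\rho$ on the first half of these points. Split $\mathcal F$ into at most $e^H$ pieces of $\hat\rho$-diameter at most $\epsilon_k$, and choose a representative of each piece. Apply Lemma 2 to the representatives with $\eta=1$ and $r=6\epsilon_k$. Give the resulting clusters one color, and repeat on the discarded representatives with a new color.

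Replacing representatives by their pieces, we obtain a partition of $\mathcal F$ into clusters with at most $2H$ colors. Clusters have $\hat\rho$-diameter at most $26H\epsilon_k$, and clusters of the same color are more than $4\epsilon_k$ apart. By Lemma 1, except with probability $m^{-2}$, the $\rho$-diameters are at most $60H\epsilon_k$ and clusters of the same color are at $\rho$-distance at least $\epsilon_k$.

The encoder will name the cluster containing $f$. We let $V_{k+1}$ be its intersection with $V_k$, and use a fixed member of that cluster as $g_t$ for $2^{k+1}\le t<2^{k+2}$. This gives (8).

*The design.* Put $e^{\tau_k}=2^{k-4}/\gamma$. Using the seed and the second half of the points, draw a design $U_k$ whose intensity is (5) at $\tau_k$, conditioned on $u_0\ge0$. It needs at most $2^{k-3}$ instances on average. By the Chernoff bound, the $2^{k-1}$ available points suffice except with probability $1/m$. If they do not, we omit the excess tests in the code, while keeping the full design in the analysis.

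Apply Lemma 1 to the slots, with $\chi$ rising linearly from 0 at $w$ to 1 at $2w$, and $\chi=0$ for an empty slot. If $\rho(f_1,f_2)\ge\epsilon_k$, then

$$\mathbf EZ(f_1,f_2)\ge e^{\tau_k}\Lambda^{-16}\big(\gamma\epsilon_k/2-w_{S+1}\big)\ge\Lambda/64>300H .$$

So, except with probability $m^{-2}$, the design separates all such pairs. Outside an event of total probability $3/m$, packings of clusters of the same color can therefore be united:

$$\sum_{K\text{ of a given color}}M(V_k\cap K;U_k)\le M(V_k;U_k). \tag{9}$$

*The message.* Choose a color uniformly among those that meet $V_k$. Within it, give the cluster $K$ probability proportional to $M(V_k\cap K;U_k)$. The length of the encoder's message never exceeds $\ln(2H)+2H$. When (9) holds it is at most

$$\ln(2H)+\ln M(V_k;U_k)-\ln M(V_{k+1};U_k).$$

Both version spaces are determined by $f$ and the first halves of the blocks. They are thus independent of $U_k$, and the expected length is at most

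$$Ca+\mathbf E\big[\Gamma^+_{V_k}(\tau_k)-\Gamma^+_{V_{k+1}}(\tau_k)\big].$$

By (7), we may replace the last $\tau_k$ by $\tau_{k+1}$ at a cost of $CJ_m$. The sum over the $O(\ln m)$ stages then telescopes to at most $H+C(a+J_m)\ln m$. By (2), this is at most $CJ_m\ln m$. ∎

## 8 Describing the labels

It remains to correct $g_t$. The corrections that matter have amplitude at least about $\gamma$, and at that amplitude only $O(J_m)$ instances can be shattered. We use a weighted count of shattered sets. Related counts appear in the disambiguation algorithm of Alon, Hanneke, Holzman and Moran [1] and in the cube weights of Wu and Szpankowski [16].

Divide $[0,1]$ into cells of length $\gamma/2$. Given a list $U$ of instances, a *face* is a set of positions in the list with one cell assigned to each position. A face with $j$ positions has weight $(\gamma/2)^j$.

A value is *above* a cell if it is at least the upper endpoint, and *below* the cell if it is at most the lower endpoint. A class $V$ *shatters* a face if its members realize all patterns of "above" and "below" at the positions of the face. Let $W(V;U)$ be the total weight of the shattered faces. The empty face gives $W(V;U)\ge1$ for nonempty $V$.

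Suppose a face of size $1\le j\le m$ is shattered. The covering property gives $j\ln2\le h(\ln(4j/\gamma))\le H$. Substituting $j\le2H$ back into the first inequality, we get

$$j\le j_0:=2h(20a)\le CJ_m .$$

Appending an instance $x$ to $U$ multiplies $W$ by a factor $1+\varphi$. Here $0\le\varphi\le1$, because the extensions of a face have total weight at most that of the face. The faces using $x$ carry a fraction $\varphi/(1+\varphi)$ of the new total. The corresponding fractions for all positions sum to at most $j_0$. If the enlarged list consists of $t$ i.i.d. instances independent of $V$, then symmetry, as in [8], gives

$$\mathbf E\,\varphi\le2j_0/t. \tag{10}$$

**Proof of Theorem 3:** The encoder sends the messages of Lemma 5. It also sends one symbol in each trial, and maintains a second version space $\tilde V_t$ containing $f$, with $\tilde V_1=\mathcal F$. Write $U_{t-1}''=(x_1'',\dots,x_{t-1}'')$.

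Suppose first that $|r_t-g_t(x_t)|\le\gamma$. The symbol is $b_t$, and the value $\mathbf 1[r_t<g_t(x_t)]$ has probability $1-1/m$. The other value is called *exceptional*. The version space is unchanged.

Otherwise, let $I$ be the cell containing $r_t$. Let $V^+$ and $V^-$ consist of the members of $\tilde V_t$ that are, respectively, above and below $I$ at $x_t$. The symbols "above" and "below" share probability $1-1/m$ in proportion to $W(V^\pm;U''_{t-1})$. Each determines $b_t$ and replaces the version space by $V^\pm$. Two exceptional symbols, each of probability $1/(2m)$, give $b_t$ when $f(x_t)$ is interior to $I$, and leave the version space unchanged. If both $V^\pm$ are empty, the exceptional symbols receive all the probability.

In the first case, an exception requires $r_t$ to lie between $f(x_t)$ and $g_t(x_t)$, within $\gamma$ of the latter. This has probability at most $\gamma\,\mathbf E\rho(f,g_t)$. In the second case, it requires $|f(x_t)-g_t(x_t)|>\gamma/2$, with $r_t$ in the cell of $f(x_t)$. This too has probability at most $\gamma\,\mathbf E\rho(f,g_t)$. By (8), the exceptions have expected total length at most $2\Lambda^{-1}(1+\ln m)\ln(2m)\le1$. The factors $1-1/m$ contribute at most 2.

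For the remaining symbols, abbreviate $W(\cdot\,;U''_{t-1})$ to $W(\cdot)$. Let $W_I$ be the weight of the faces shattered by both $V^+$ and $V^-$. Then $W(V^+)+W(V^-)\le W(\tilde V_t)+W_I$. So the length not yet counted in trial $t$ is at most

$$\ln W(\tilde V_t)-\ln W(\tilde V_{t+1})+W_I/W(\tilde V_t). \tag{11}$$

Each face counted by $W_I$, when extended by $(x_t,I)$, is shattered by $\tilde V_t$. The average of the last term of (11) over $r_t$ is therefore at most the value of $\varphi$ for appending $x_t$ to $U''_{t-1}$. The class $\tilde V_t$ is determined by $f$, $x'$ and $(x_i,r_i)_{i<t}$. Hence (10) applies, and this term has mean at most $2j_0/t$.

Also by (10), appending $x_t''$ raises $\ln W(\tilde V_{t+1})$ by at most $2j_0/t$ on average. The logarithm of $W$ starts at zero and stays nonnegative. Summing (11), we get an expected length of at most $4j_0(1+\ln m)\le CJ_m\ln m$.

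Finally we remove the auxiliary sequences. Split the trials by their residues modulo 3, and code each subsequence separately, using the other two as $x'$ and $x''$. When the $t$th instance of one subsequence arrives, at least $t-1$ instances of each of the others have been seen. The total bound is multiplied by three. ∎

## 9 A matching lower bound

We now prove Theorem 1(b). The target will consist of blocks of random signs. Each block is learned from the labels just before the unlabeled instances would reveal it.

*The construction.* Let $\ell$ range over the powers of two that are at least $\ell_*$. Here $\ell_*\ge8\kappa^3$ is the least power of two such that $h(L)\le e^{L/4}$ for all $L\ge\ell_*$. Regularity gives $\ell_*\le C\ln h(1)\le\sqrt{\ln m}$. Put

$$n_\ell=\lfloor h(\ell)/(4\kappa^3)\rfloor,\qquad\epsilon_\ell=e^{-\ell/8}.$$

For each $j\ge1$ there is a *block* $(\ell,j)$ of $n_\ell$ signs, which *starts* at $j\ell$ and *ends* at $(j+1)\ell$. Let $\sigma$ assign values $\pm1$ to all the signs. Let $\sigma|_T$ be its restriction to the finitely many blocks that end by $T$.

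An instance is a tuple $(\ell,j,i,v)$, where $1\le i\le n_\ell$ and $v$ assigns signs to the blocks that end by $j\ell$. We call $(\ell,j,i)$ its *type*. Define

$$f_\sigma(\ell,j,i,v)=\tfrac12+\tfrac14\epsilon_\ell\,\sigma_{\ell,j,i}\,\mathbf 1[v=\sigma|_{j\ell}].$$

There is also a dummy instance, at which every $f_\sigma$ equals $1/2$. Let $\mathcal F$ be the class of all $f_\sigma$.

The distribution $D_\sigma$ gives mass $e^{-(j+1)\ell}/\epsilon_\ell^2$ to the instance $(\ell,j,i,\sigma|_{j\ell})$. Block $(\ell,j)$ has total mass at most $e^{-j\ell-\ell/2}$. Hence the blocks starting at or after $T$ have total mass at most

$$2e^{-T}\sum_{\ell\ge\ell_*}e^{-\ell/2}\le e^{-T}/10. \tag{12}$$

The remaining mass goes to the dummy instance. Our prior chooses the signs independently and uniformly.

*The entropy.* Arrange the pairs $(T,\sigma|_T)$, for $T=0,1,\dots$, in a tree under restriction. Attach the instance $(\ell,j,i,v)$ to the node $(j\ell,v)$. Each $\sigma$ determines a path, and $f_\sigma=1/2$ on all instances attached off that path.

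Fix a finitely supported $Q$, and let $\epsilon=e^{-L}$. As long as possible, take a deepest node whose subtree has uncharged $Q$-mass at least $\epsilon^2$, mark it, and charge that mass to it. Then mark the root. At most $\epsilon^{-2}+1\le e^{3L}$ nodes are marked. On any path, the mass attached strictly below the deepest marked node is less than $\epsilon^2$, since otherwise a deeper node of the path would have been marked.

Classify each $\sigma$ by two pieces of data:

- the deepest marked node $(T,\sigma|_T)$ on its path;
- the signs of the blocks with $\ell<8L$ and $j\ell\le T<(j+1)\ell$.

There is at most one such block for each $\ell$, and $\sum_{\ell<8L}n_\ell\le2h(8L)/(4\kappa^3)\le h(L)/2$. So there are at most $e^{3L+h(L)/2}\le e^{h(L)}$ classes.

Two functions in one class differ by at most $\epsilon/2$, except on the instances attached to their two paths below the marked node. These have mass less than $2\epsilon^2$, and there the functions differ by at most $1/2$. Their $L_2(Q)$-distance is therefore at most $\epsilon$. Thus $\mathcal F$ has entropy bound $h$.

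*The loss.* Fix a type $(\ell,j,i)$ whose block ends at $T\le\ln m$, and a trial $t\le e^T$. The sequence of types is independent of $\sigma$. By (12) and Markov's inequality, both of the following hold with probability at least $1-1/10-1/4$:

- no earlier instance comes from a block starting at or after $T$;
- the type $(\ell,j,i)$ has occurred at most $4/\epsilon_\ell^2$ times.

Condition on such a sequence of types, on the current type being $(\ell,j,i)$, and on all the other signs. The instances seen so far do not depend on $\sigma_{\ell,j,i}$. Only the labels of this type do, and each contributes at most $\epsilon_\ell^2$ to the relative entropy between the two possible laws. That relative entropy is therefore at most 4.

If two equally likely laws have relative entropy at most $K$, every test between them errs with probability at least $e^{-K}/4$ [14, Chapter 2]. Guessing the sign from $q_t-1/2$ is such a test. It follows that the conditional mean of $(q_t-f(x_t))^2$ is at least $c\epsilon_\ell^2$.

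The type has probability $e^{-T}/\epsilon_\ell^2$ in each of $\lfloor e^T\rfloor$ trials. It thus contributes at least $c$ to the total loss, and the contributions of different types add. For $\ell\le(\ln m)/4$, at least $(\ln m)/(2\ell)$ blocks of scale $\ell$ end by $\ln m$. The total loss is therefore at least

$$c\ln m\sum_{\ell_*\le\ell\le(\ln m)/4}\frac{h(\ell)}\ell\;\ge\;c\ln m\int_{\sqrt{\ln m}}^{\ln m}\frac{h(L)}{L^2}\,dL\;\ge\;cJ_m\ln m .$$

The last step holds because $h(L)/L$ is nondecreasing. Pinsker's inequality gives the same bound for $\mathcal R_m(\mathcal F)$. ∎

If we keep only the blocks with $j=1$ and delete $v$ from the instances, then $D$ no longer depends on $\sigma$. The same argument then gives a loss of at least $ch(\ln m)$. So (3) is also tight in the worst case, as stated in the table.

## 10 Conclusions and future research

For regular polylogarithmic entropy bounds, the worst-case total information gain under an unknown distribution is determined, up to constant factors, by a single integral. When the entropy is $dL^\alpha$ with $\alpha>1$, the learner can match the order achievable with a known distribution. For parametric entropy it loses a factor of $\ln\ln m$ in the worst case, and no more. By [16], no such loss occurs in the worst case over binary classes of a given VC dimension. Thus VC dimension and parametric entropy, which give the same bound when $D$ is known, give different bounds when it is not.

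Three questions remain.

*Efficient algorithms.* Our learner is given $m$ and computes packing numbers of version spaces. We have made no attempt to bound its running time.

*Competitors chosen in hindsight.* Theorem 2 allows arbitrary labels, but the competing function is fixed before the instances are drawn. We have not shown that the supremum over $f$ can be moved inside the expectation.

*Individual classes.* Theorem 1 is tight over all classes with a given entropy bound. It does not determine $\mathcal R_m(\mathcal F)$ for each particular class.

## Appendix

Here we prove Lemma 3. We organize most of a maximum packing into a tree, in which each function is nearly identified by a few tests. Choosing coordinates on which a function behaves rarely is reminiscent of the teaching sets of Moran, Shpilka, Wigderson and Yehudayoff [11]. Comparing a packing with a random restriction of it goes back to Haussler [6].

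Put $\ell_s=32L_s$ and $\eta=1/(8H)$, and let $U$ be a design of intensity $\lambda$. Let $d_s(f,g)$ be the maximum of $|f(x)-g(x)|/w$ over the tests of level greater than $s$, or zero if there are none. Say that $g$ *deviates* from $f$ at $(x,w)$ if $|g(x)-f(x)|>w/4$.

**Step 1: a good event.** With probability at least $1-1/m$, both of the following hold:

(i) No test has width at most $\Lambda w_{S+1}$.

(ii) For all $s$, $f$ and $g$ with $d_s(f,g)\le1$, the function $g$ deviates from $f$ at no more than $e^{\ell_s}$ tests of level at most $s$.

Statement (i) fails with probability at most $\lambda_S\Lambda w_{S+1}\le m^{-6}$. Statement (ii) is trivial for $s=S$, since $m^{20}\le e^{\ell_S}$.

For $s<S$, let $\pi=D\{x:|f(x)-g(x)|>w_{s+1}/8\}$. Apply Lemma 1 with $\chi$ rising from 0 at $w$ to 1 at $2w$ on tests of level $s+1$, and $\chi=0$ on other slots. If $d_s(f,g)\le1$ then $Z=0$. Considering only widths at most $w_{s+1}/16$, we get

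$$\lambda_{s+1}(w_{s+1}/32)\,\pi\le\mathbf EZ\le300H .$$

Apply Lemma 1 again, with $\chi$ rising from 0 at $w/8$ to 1 at $w/4$ on tests of level at most $s$. Now $\mathbf EZ\le\lambda_s\pi\le9600H/w_{s+1}$, by admissibility. Since $1/w_{s+1}=e^{16L_s}$, the number of deviations is at most $Z\le e^{\ell_s}$. A union bound over $s$ completes this step.

**Step 2: the tree.** Fix a design satisfying (i) and (ii), and a separated set $\Pi\subseteq V$ of size $M(V;U)$. The root of the tree is $\Pi$. We grow the tree in stages $s=S,S-1,\dots,0$.

Each stage $s<S$ begins with a *clustering*. We split every current leaf by Lemma 2, using $d_s$, $r=1/\Lambda$ and $\eta$. The children have $d_s$-diameter at most $32H^2/\Lambda\le1$, and are more than $1/\Lambda$ apart.

Next, as long as some leaf $K$ has $\ln|K|>2h(3\ell_s)$, we *carve* it as follows. Let $\ell$ be the largest of $\ell_s,\ell_{s+1},\dots$ for which $\ln|K|>2h(3\ell)$. Fix $f_0\in K$. Call a test of level at most $s$ *common* if more than $e^{-\ell}|K|$ members of $K$ deviate from $f_0$ there, and *rare* otherwise. By (ii) there are at most $e^{2\ell}$ common tests.

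Choose, if possible, a rare test $(x,w)$ at which some remaining member of $K$ differs from $f_0$ by more than $w/2$. Let $B_j$ consist of the remaining members $g$ with

$$|g(x)-f_0(x)|>(1/2-j/\Lambda)w .$$

Since $B_0$ is nonempty, some $j\le16H^2$ has $|B_{j+1}|\le(1+\eta)|B_j|$. Make $B_j$ a child of $K$, and call $(x,w)$ its *key*. Discard $B_{j+1}\setminus B_j$, and repeat with the members that remain.

Because $(j+1)/\Lambda\le1/4$, every member of the child deviates from $f_0$ at the key. We have the following properties:

(a) The child has at most $e^{-\ell}|K|$ members.

(b) At its key, each member of the child differs by more than $w/\Lambda$ from each member of every later child.

(c) No test is the key of two children of $K$.

When no further test can be chosen, discard the remaining members. Two of these are not separated by any rare test. Nor are they separated by a test of level above $s$, since $K$ has $d_s$-diameter at most 1. Hence they are separated by a common test, whose width exceeds $w_{s+1}\ge e^{-\ell}$. By the covering property there are at most $e^{h(3\ell)}\le\eta|K|$ of them. So a carving discards at most a fraction $2\eta$ of its node.

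**Step 3: counting keys.** Since $\ln|\Pi|\le H\le h(3\ell_{S+1})$, only $\ell_0,\dots,\ell_S$ are ever used. A carving that uses $\ell_j$ starts with $\ln|K|\le2h(6\ell_j)$, and by (a) it lowers $\ln|K|$ by at least $\ell_j$. By (2), the number of carvings on any path is therefore at most

$$\sum_{j=0}^S\frac{2h(6\ell_j)}{\ell_j}\le CJ_m. \tag{13}$$

It is also at most $H$, and so is the number of clusterings. A uniformly chosen member of $\Pi$ thus takes at most $2H$ steps, and is discarded with probability at most $2\eta$ in each. So at least half of $\Pi$ is never discarded.

Let $T_s(f)$ be the set of keys of level $s$ on the path of $f$. Let $k_s(U)$ be twice the mean of $|T_s(f)|$ over the undiscarded $f$. By (13), $\sum_sk_s(U)\le CJ_m$. Let $\Pi_s$ be the set of undiscarded $f$ with $|T_s(f)|\le k_s(U)$. Markov's inequality gives $|\Pi_s|\ge|\Pi|/4$.

**Step 4: thinning.** Fix $s$ and $\delta\le L_s$. Form $U'$ by retaining each test of level $s$ independently with probability $e^{-\delta}$, retaining all other tests, and then dividing every width by $\Lambda$. Say that $f\in\Pi_s$ *survives* if all of $T_s(f)$ is retained. The random variable

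$$Y=\sum_{f\in\Pi_s}e^{\delta|T_s(f)|}\,\mathbf 1[f\text{ survives}]$$

has mean $|\Pi_s|$ and variance $\sum_{f,g\in\Pi_s}\big(e^{\delta|T_s(f)\cap T_s(g)|}-1\big)$.

Fix $f$, and follow a uniformly chosen $g\in\Pi$ down the tree. Keys of level $s$ are chosen only in stages $s$ and higher, where $\ell\ge\ell_s$. By (a) and (c), at each carving the conditional probability that $g$ receives a key in $T_s(f)$ is at most $He^{-\ell_s}$. Hence

$$\mathbf E_g\,e^{\delta|T_s(f)\cap T_s(g)|}\le\big(1+He^{\delta-\ell_s}\big)^H\le1+2H^2e^{-31L_s}.$$

By Chebyshev's inequality, $Y\ge|\Pi_s|/2$ except with probability $32H^2e^{-31L_s}\le1/H$. In that case there are at least $e^{-\delta k_s(U)}|\Pi|/8$ survivors.

Consider the leaves at the end of stage $s$. Each has at most $e^{2h(3\ell_s)}$ members. Survivors in different leaves are separated by $U'$, for one of two reasons.

- Their paths parted at a clustering. Then they differ by more than $w/\Lambda$ at a test of level above $s$, and all such tests are retained.
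- Their paths parted at a carving. Then, by (b), they differ by more than $w/\Lambda$ at a key of one of them, and every key of a survivor is retained.

Take one survivor from each leaf that has one. With conditional probability at least $1-1/H$, this gives

$$\ln M(V;U)\le\ln M(V;U')+2h(3\ell_s)+\delta k_s(U)+\ln8. \tag{14}$$

**Step 5: taking expectations.** Let $\theta(w)$ be the intensity that $\lambda^{s,\delta}$ assigns to width $w$, with $\theta(w)=0$ for $w>\gamma$. The slots of $U'$ are independent, with intensity $\Lambda\theta(\Lambda w)$ at width $w$. For $w>w_{S+1}$ this is at most $\Lambda\theta(w)$, because $\lambda^{s,\delta}$ is admissible. So the tests of $U'$ with width above $w_{S+1}$ can be coupled to lie within a design of intensity $\Lambda\lambda^{s,\delta}$. On the good event, (i) says that these are all the tests of $U'$.

Set $k_s(U)=0$ off the good event, and let $k_s=\mathbf E\,k_s(U)$. These numbers do not depend on $\delta$, and they sum to at most $CJ_m$. The two exceptional events contribute at most $H(1/m+1/H)\le2$ to $\mathbf E\ln M(V;U)$. Taking expectations in (14) and using $h(3\ell_s)\le Ch(L_s)$, we obtain (4). ∎
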